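# Hardness and Sharp Discard Rates for Recursive Class-Boundary Reduction in Optimal Classification Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for optimal classification tree (OCT) problems slow down as the number of candidate split values grows. Hu, Chen, and Allen recently proposed keeping only the values that are adjacent to a class boundary in some recursively generated subset of the data. We determine how many values this reduction discards and how hard they are to identify. We first show that deciding whether a given value is retained is NP-complete. We then consider $N$ random observations with independent continuous features and label noise of level $\eta$. With two features, the expected number of discarded values is $O(N^{1-4\eta})$ for $\eta<1/4$, $O(\log N)$ for $\eta=1/4$, and $O(1)$ for $\eta>1/4$. All three rates are attained. With three or more features, the expected number is bounded independently of $N$ at every positive noise level, and we determine its logarithm asymptotically as $\eta\to0$. In this case the procedure generates $N^{2N_J-o(1)}$ subsets, where $N_J$ is the number of features, to remove boundedly many values. It also follows that a tree optimal over the reduced candidates is globally optimal up to a number of misclassifications that is bounded in probability, simultaneously for all depths.

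## 1 Introduction

Classification trees are widely used when predictions must be explained as well as made. Each branch node compares one feature with a split value, and each leaf predicts a class. The OCT problem asks for the splits and leaf classes that best balance training errors against tree size, subject to a depth limit.

Continuous features make this problem expensive because almost every observation contributes a candidate split value for every feature. A classical remedy is to sort the observations by each feature and split only where the class label changes. This rule suffices for a single split. At a deeper node, however, only some of the observations remain, and a value that was surrounded by its own class may now lie next to another class.

Hu et al. (2026) address this difficulty by applying the rule recursively. They split the data at every value adjacent to a class boundary, search the resulting subsets for new boundaries in all features, and continue until no new subset appears. Their algorithm, ISCG-OCT, certifies optimality over the values collected in this way. They bound the running time of the reduction in terms of the number of generated subsets, but they estimate neither that number nor the number of values removed.

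In this paper, we ask how many split values the recursive reduction discards and what it costs to find them. We first prove that deciding whether one specified value is retained is NP-complete. We then study random data in which no class has conditional probability above $1-\eta$. Table 1 summarizes the results. With one feature, the reduction can discard a constant fraction of the values. With two features, there is a phase transition at $\eta=1/4$. With three or more, the expected number of discarded values stays bounded as $N$ grows. For three features and large $N$, its largest possible value is $\exp\{(1+o(1))/(16\eta)\}$ as $\eta\to0$.

**Table 1.** Largest Possible Expected Number of Discarded Values (Independent Continuous Features, Fixed $0<\eta<1/2$)

| Features | Noise level | Discarded values |
|---|---|---|
| 1 | any | $\Theta(N)$ |
| 2 | $\eta<1/4$ | $\Theta(N^{1-4\eta})$ |
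| 2 | $\eta=1/4$ | $\Theta(\log N)$ |
| 2 | $\eta>1/4$ | $\Theta(1)$ |
| 3 or more | any | $\Theta(1)$ |

These results have two implications for ISCG-OCT. On noisy data with at least three continuous features, the reduction removes almost nothing from the search space. For the same reason, a certificate over the reduced candidates is almost a certificate for the unrestricted problem.

### 1.1 Literature Review

Fayyad and Irani (1992) show that an entropy-minimizing split occurs at a class boundary. Elomaa and Rousu (1999, 2000) extend this property to other criteria and to multiway splits. These results concern one feature at one node. Verwer and Zhang (2019) use boundary thresholds in an OCT formulation, and Lin et al. (2020) show by example that such preprocessing can lose optimality. Staus et al. (2024) give reduction rules that preserve minimum-size trees with no training errors.

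The closest work is Hu et al. (2026), who introduce the recursive reduction and note that it can exclude optimal trees. To our knowledge, neither its complexity nor the size of its output has been determined.

Our analysis is related to records and maxima of random points. We use the independence of record indicators (Rényi 1962). Our first-moment calculation follows the classical count of maxima (Barndorff-Nielsen and Sobel 1966), and we use the logarithmic coordinates familiar from Baryshnikov (2000) and Bai et al. (2005). Chang et al. (2014) give high-probability upper bounds on the number of maxima. Chen et al. (2009) and Jin et al. (2025) study independent sets and colorings of the graph that joins two random points when they span an empty box.

The present problem requires two further steps. We need the correct constant in the exponent of the probability that a point has no empty-box neighbor of another class. We must also show that the relevant boxes can be reached by class-boundary splits. For the first step we construct an exponential supermartingale, in the general manner of Freedman (1975).

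### 1.2 Paper Organization

Section 2 defines the reduction and gives conditions under which a value is retained. Section 3 establishes NP-completeness. Section 4 determines the number of discarded values, and Section 5 derives the consequences for ISCG-OCT. Section 6 concludes. All proofs appear in the appendix.

## 2 Recursive Class-Boundary Reduction

This section restates the reduction of Hu et al. (2026, Section 2.3 and Algorithm 1) and describes it geometrically.

### 2.1 Notation

The observations are indexed by $I=\{1,\ldots,N\}$ and the features by $J=\{1,\ldots,N_J\}$. Observation $i$ has feature values $x_{ij}$ and label $y_i$. We write $d=N_J-1$. All boxes are axis-parallel.

For a nonempty $\Omega\subseteq I$, let $u^{(1)}<\cdots<u^{(M)}$ be the distinct values of feature $j$ in $\Omega$. An index $m<M$ is a *class boundary* if some member of $\Omega$ with value $u^{(m)}$ and some member with value $u^{(m+1)}$ have different labels. Define

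$$
\mathcal Q_j(\Omega)=\{u^{(m)}:\ m<M,\ \text{and } m \text{ or } m-1 \text{ is a class boundary}\}.
$$

A *cut* of $\Omega$ chooses a feature $j$ and a value $u\in\mathcal Q_j(\Omega)$. It keeps either the left part $\{i\in\Omega:x_{ij}\le u\}$ or the right part $\{i\in\Omega:x_{ij}>u\}$. Let $\Omega^\star$ be the family of subsets obtainable from $I$ by zero or more cuts. Each member of $\Omega^\star$ is the set of all observations in some box.

The *retained* values of feature $j$ form the set

$$
\mathcal R_j=\bigcup_{\Omega\in\Omega^\star}\mathcal Q_j(\Omega).
$$

We omit the two artificial values that Hu et al. append, since they do not split the data. An observed value is *discarded* if it is neither retained nor the largest value of its feature. Let $Z_j$ be the number of discarded values of feature $j$.

### 2.2 Retention Conditions

In this subsection, the values of each feature are assumed distinct. Fix an observation $p$ and order the data by feature 1. Number the observations relative to $p$, so that $p$ has index $0$, its successors have indices $1,2,\ldots$, and its predecessors have indices $-1,-2,\ldots$. Let $Y_i\in\mathbb R^d$ collect the remaining features of observation $i$.

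An observation $i>0$ is *exposed* if the bounding box of $Y_0,Y_i$ contains none of $Y_1,\ldots,Y_{i-1}$. An observation $-i<0$ is *exposed* if, for some successor $m>0$, the bounding box of $Y_0,Y_{-i},Y_m$ contains none of $Y_{-1},\ldots,Y_{-(i-1)}$. The definitions differ because $\mathcal Q_1(\Omega)$ never contains the largest value in $\Omega$.

**Lemma 1 (Retention and Discard Conditions).**

*(a) Suppose that $\Omega\in\Omega^\star$ contains $p$, a successor of $p$, and an observation $q$ with $y_q\ne y_p$. If no member of $\Omega$ with label $y_p$ lies strictly between $p$ and $q$ in feature 1, then $x_{p1}$ is retained.*

*(b) If $p$ has a successor and every exposed observation has label $y_p$, then $x_{p1}$ is discarded.*

To apply part (a), we need to construct members of $\Omega^\star$. Let $B=\prod_j[a_j,b_j]$. A *margin* of its upper face in feature $j$ is obtained by replacing $[a_j,b_j]$ with an interval $(b_j,b_j')$. A margin of the lower face uses an interval $(a_j',a_j)$.

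**Lemma 2 (Reachable Approximation of a Box).** *Suppose that some faces of $B$ are given margins, each containing two observations with different labels. Then some $\Omega\in\Omega^\star$ contains every observation in $B$, and all its members satisfy $x_{ij}<b_j'$ for each given upper margin and $x_{ij}>a_j'$ for each given lower margin.*

## 3 Complexity of the Reduction

The reduction returns at most $NN_J$ values, so one might hope to compute it without enumerating $\Omega^\star$. The obstacle is that a cut can remove the observation that makes another cut available. Choosing among such cuts can encode a truth assignment.

**Theorem 1 (Hardness of Retention).** *Given a dataset, a feature $j$, and a value $u$, deciding whether $u\in\mathcal R_j$ is NP-complete. This holds even with two classes and at most five distinct values per feature.*

The proof turns a formula with $n$ variables and $m$ clauses into a dataset with $n+m+4$ observations and $2n+1$ features. Under the Exponential Time Hypothesis, 3-SAT has no $2^{o(n+m)}$-time algorithm (Impagliazzo et al. 2001). Under that hypothesis, the factor $2^N$ in the worst-case cost of direct enumeration therefore cannot be reduced to $2^{o(N)}$ by any algorithm.

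## 4 Number of Discarded Split Values

This section determines the expected size of the reduction on random data. The upper bounds allow any number of classes and any relationship between features and labels that has the stated noise level.

### 4.1 Random Data Model

The pairs $(x_i,y_i)$ are independent and identically distributed. The feature vector has a density $f$ on $[0,1]^{N_J}$ with $\sup f\le\Gamma\inf f$. Because the reduction depends only on the ordering of each feature, the uniform case $\Gamma=1$ covers all independent continuous features.

For $0<\eta<1/2$, the labels have *noise level* $\eta$ if

$$
\Pr(y_i=k\mid x_i)\le1-\eta\qquad\text{for every class }k.
$$

For example, any binary classifier whose output is flipped with probability $\eta$ satisfies this condition. So does any logistic model on the cube, for some $\eta>0$. The labels are *pure noise* if they are independent of the features and equal $1$ or $2$ with probabilities $1-\eta$ and $\eta$.

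With one feature, every member of $\Omega^\star$ is an interval of the sorted data, so $\mathcal R_1=\mathcal Q_1(I)$. An interior value is then discarded exactly when both adjacent observations share its label. Under pure noise, $\mathbb E Z_1\sim((1-\eta)^3+\eta^3)N$.

### 4.2 Two Features

With two features, the exposed observations are records in the four quadrants around $p$. If $p$ has $r$ successors, each quadrant contributes about $\ln r$ of them. This suggests a discard probability of order $r^{-4\eta}$ under pure noise, and the next theorem confirms the resulting total.

**Theorem 2 (Phase Transition for Two Features).** *Let $N_J=2$, $\Gamma=1$, and $0<\eta<1/2$. There are constants $c,C>0$, depending only on $\eta$, such that for all $N\ge4$ and all label distributions of noise level $\eta$,*

$$
\mathbb E Z_j\le C\sum_{r=1}^N r^{-4\eta}.
$$

*For pure-noise labels, $\mathbb E Z_j\ge c\sum_{r=1}^N r^{-4\eta}$.*

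### 4.3 Three or More Features

For $d=N_J-1\ge2$, define

$$
\kappa=\frac{2^{d+1}}{d!},\qquad
\Psi(N,\eta)=\max_{0\le t\le\ln N}\bigl(t-\kappa\eta t^d\bigr).
$$

The term $t$ accounts for the $e^t$ largest values of a feature. The term $\kappa\eta t^d$ is the leading exponent of the probability that one of them is discarded.

**Theorem 3 (Saturation for Three or More Features).** *Fix $N_J\ge3$, $\Gamma\ge1$, and $\varepsilon>0$. There are constants $c,C>0$, independent of $N$ and $\eta$, such that for all $N\ge2$, all $0<\eta<1/2$, and all label distributions of noise level $\eta$,*

$$
\mathbb E Z_j\le C\exp\{(1+\varepsilon)\Psi(N,\eta/\Gamma^2)\}.
$$

*For uniform features and pure-noise labels, $\mathbb E Z_j\ge c\exp\{\Psi(N,\eta)\}$.*

The maximum defining $\Psi$ is attained at $t^*=\min\{\ln N,(\kappa d\eta)^{-1/(d-1)}\}$. Hence

$$
\Psi(N,\eta)\le\frac{N_J-2}{N_J-1}\left(\frac{(N_J-2)!}{2^{N_J}\eta}\right)^{1/(N_J-2)},
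$$

with equality for all sufficiently large $N$. The right-hand side does not depend on $N$, and it equals $1/(16\eta)$ for three features. For independent features, Theorem 3 identifies the logarithm of the largest possible $\mathbb E Z_j$ up to a factor $1+o(1)$ as $N\to\infty$ and $\eta\to0$ at any relative speed.

Adding features can only enlarge $\Omega^\star$. Thus $\mathbb E Z_j$ is bounded whenever feature $j$ is one of three features that satisfy the model. The other features may be discrete or arbitrarily dependent.

## 5 Consequences for ISCG-OCT

The running-time bound of Hu et al. (2026) is $O(N_J|\Omega^\star|N^2)$. A member of $\Omega^\star$ is determined by its bounding box, so $|\Omega^\star|\le N^{2N_J}$. On noisy data, this bound is nearly attained.

**Proposition 1 (Number of Generated Subsets).** *Fix $N_J$, $\Gamma$, and $\eta$. There is a constant $c>0$ such that $|\Omega^\star|\ge c(N/\ln N)^{2N_J}$ with probability tending to one as $N\to\infty$.*

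In the bounded regimes of Table 1, our proofs also locate the discarded values near the ends of each feature ordering. Replacing them changes the routes of only a few observations.

**Corollary 1 (Nearly Global Certificates).** *Fix $N_J$, $\Gamma$, and $\eta$. Suppose that $N_J\ge3$, or that $N_J=2$, $\Gamma=1$, and $\eta>1/4$. For every $\gamma>0$ there is a constant $E_\gamma$, independent of $N$, such that the following holds with probability at least $1-\gamma$. Every classification tree can be replaced by one that uses only retained split values, has no greater depth, has no more active branch nodes, and makes at most $E_\gamma$ additional training errors.*

In the objective of Hu et al., each error costs $2\alpha$. On the event in Corollary 1, a tree optimal over the reduced candidates is therefore within $2\alpha E_\gamma$ of the unrestricted optimum, for every depth limit and every complexity weight.

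## 6 Conclusions

This paper quantifies the recursive class-boundary reduction. Computing its output is NP-hard. On noisy continuous data, it discards a vanishing fraction of the split values with two independent features, with a phase transition at noise level $1/4$. With three or more features, it discards boundedly many values in expectation while generating nearly as many subsets as there are boxes. Certificates over the reduced candidates are then close to global certificates.

The probabilistic results do not cover noise-free labels or the values of discrete features, and we have not optimized the multiplicative constants. Future work may determine the discard rate for noise-free data, where the shape of the decision boundary should matter, and decide whether retention is fixed-parameter tractable in the number of features.

## A Proofs of Section 2 Results

**Proof of Lemma 1.** For (a), the member of $\Omega$ adjacent to $p$ on the side of $q$ has a label different from $y_p$. Since $p$ is not last in $\Omega$, we have $x_{p1}\in\mathcal Q_1(\Omega)$.

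For (b), suppose that $x_{p1}\in\mathcal Q_1(\Omega)$ for some $\Omega\in\Omega^\star$. Then $\Omega$ contains $p$, a successor $m$, and a member $q$ adjacent to $p$ with $y_q\ne y_p$. Since $\Omega$ is defined by a box, it contains every observation between $p$ and $q$ whose remaining features lie in the bounding box of $Y_0,Y_q,Y_m$. By adjacency there is no such observation, so $q$ is exposed. This contradicts the hypothesis. $\square$

**Proof of Lemma 2.** If two members of $\Omega$ have different labels and feature-$j$ values $s<s'$, a class boundary occurs between them. Hence $\mathcal Q_j(\Omega)$ meets $[s,s')$.

Starting from $I$, treat the faces with margins one at a time. The two observations in the current margin provide a cut value within its open interval. Cut there and keep the part on the side of $B$. This removes no observation from $B$ or from any other margin, so the process can continue. The final subset has the stated properties. $\square$

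## B Proofs of Section 3 Results

**Proof of Theorem 1.** Every cut removes an observation. A sequence of fewer than $N$ cuts therefore certifies retention, and the problem is in NP.

For hardness, take a 3-SAT formula with $n$ variables. Class 1 consists of observations $p,s_1,s_2$ and one observation for each clause. Class 2 consists of observations $q,w_1,\ldots,w_n$. There is a target feature and one feature for each of the $2n$ literals. For a literal $\ell$ of variable $h$, the values are as follows.

| Value | Target feature | Feature of literal $\ell$ |
|---|---|---|
| 0 | $s_1,s_2$ | $q$ and all $w_{h'}$ with $h'\ne h$ |
| 1 | $p$ | $s_1$ |
| 2 | all clauses | $s_2$ |
| 3 | $q,w_1,\ldots,w_n$ | $p$ and the clauses not containing $\ell$ |
| 4 | none | $w_h$ and the clauses containing $\ell$ |

We show that value 1 of the target feature is retained if and only if the formula is satisfiable.

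Suppose that a satisfying assignment exists. For each variable $h$ in turn, cut the feature of its true literal at value 3 and keep the left part. This cut is available because $p$ and $w_h$ are still present. The final subset is $\{p,s_1,s_2,q\}$. In its target ordering, $q$ immediately follows $p$, so value 1 is retained.

Conversely, suppose that a sequence of cuts produces a subset $\Omega$ in which value 1 is retained. Then $\Omega$ contains $p$ and a class-2 observation, and it contains no clause. Every subset in the sequence therefore contains $p$ and a class-2 observation.

We claim that $s_2$ is never removed. A cut separating $s_2$ from $p$ must be made at the value of $s_2$. In every feature, the value groups of $s_2$ and $p$ contain only class 1. The cut would therefore require a class-2 observation in the group immediately preceding $s_2$. This is possible only in a literal feature, after $s_1$ has been removed, and with a class-2 observation at value 0. The earlier cut that removed $s_1$ and kept $s_2$ was made at value 1 of a literal feature, so it left at most one class-2 observation. Removing $s_2$ would now remove that last class-2 observation. This proves the claim.

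A cut that removes a clause while keeping $p$ and a class-2 observation must be made at value 3 of a literal feature, and that literal belongs to the clause. Because $s_2$ is present, there is no boundary immediately before value 3. The cut is thus available only if $w_h$ is present, where $h$ is the variable of the literal, and it removes $w_h$. At most one such cut is made for each variable. Setting the corresponding literals to true is consistent and satisfies every clause. $\square$

## C Proofs of Section 4 Results

This section proves Theorem 2 by counting records, develops two estimates for higher dimensions, and then proves Theorem 3. It suffices to consider feature 1. Almost surely, the values of each feature are distinct.

Both upper bounds use the following construction. Fix $p$ and condition on all features and on $y_p$. Each other observation $i$ independently has $y_i\ne y_p$ with some probability $\rho_i\ge\eta$. When this happens, *mark* $i$ with probability $\eta/\rho_i$. The marks are independent Bernoulli variables with mean $\eta$, they are independent of the features, and every marked observation has a label different from $y_p$.

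### C.1 Two Features

A term of a sequence is a *record* if it is smaller than all earlier terms. For a uniformly random ordering of distinct numbers, the record indicators are independent, and term $h$ is a record with probability $1/h$ (Rényi 1962). If terms are marked independently with probability $\eta$, a sequence of length $\ell$ has no marked record with probability

$$
P_\ell=\prod_{h=1}^{\ell}\Bigl(1-\frac{\eta}{h}\Bigr),\qquad
c(\ell+1)^{-\eta}\le P_\ell\le(\ell+1)^{-\eta}.
\tag{1}
$$

In this subsection, $c$ and $C$ denote positive constants that depend only on $\eta$.

**Proof of Theorem 2, upper bound.** Fix $p\in I$ and let $w=\min\{x_{p1},1-x_{p1}\}$. The *window* consists of the other observations with $|x_{i1}-x_{p1}|<w$. Given $w$, its size $n$ is binomial with parameters $N-1$ and $2w$. Since $2w$ is uniform on $(0,1)$, the size $n$ is uniform on $\{0,\ldots,N-1\}$. Therefore

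$$
\mathbb E Z_1=\sum_{n=0}^{N-1}\pi_n,\qquad
\pi_n=\Pr(x_{p1}\text{ is discarded}\mid n).
$$

Condition on which observations belong to the window. Their offsets $\xi_i=(x_{i1}-x_{p1})/w$ are independent and uniform on $(-1,1)$, independently of feature 2 and the marks. Let $n_+$ and $n_-$ count the window observations above and below $p$ in feature 2. Then $n_+$ is uniform on $\{0,\ldots,n\}$.

*Step 1: Form four sequences.* List the window observations above $p$ in order of increasing distance from $p$ in feature 2. The *prefix* of this list ends with its first marked observation of positive offset. If there is none, the prefix is the whole list. Define the lower list and its prefix in the same way. Given $n_+$, the prefix lengths $T_+$ and $T_-$ are stochastically bounded by geometric variables with success probability $\eta/2$.

Let $\Delta_R$ be the smallest positive offset in the two prefixes, and let $\Delta_L$ be the smallest absolute value of a negative offset in them. An empty minimum is taken to be 1. After its prefix, each list yields two sequences: the observations with $0<\xi_i<\Delta_R$ and those with $-\Delta_L<\xi_i<0$. Records in these four sequences are taken with respect to $|\xi_i|$.

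*Step 2: A marked record implies retention.* Let $q$ be a marked record. Suppose that $q$ is above $p$, the other case being symmetric. Sort all $N$ observations by feature 2 and divide them into maximal blocks of equal label. Let $\Omega$ be the union of the blocks from that of $p$ through that of $q$. At most two cuts produce $\Omega$. It contains a successor of $p$ in feature 1, namely the last member of the upper prefix.

Suppose that $i\in\Omega$ has label $y_p$ and lies strictly between $p$ and $q$ in feature 1. Then $i$ is in the window, $\xi_i$ has the sign of $\xi_q$, and $|\xi_i|<|\xi_q|$. By the definition of $\Delta_R$ and $\Delta_L$, it belongs to neither prefix. There are two cases.

- If $i$ is above $p$, then it is below $q$, since members of $\Omega$ above $q$ have label $y_q$. Thus $i$ precedes $q$ in the same sequence, contradicting that $q$ is a record.
- If $i$ is below $p$, then it lies in the block of $p$, which contains no marked observation. Thus $i$ belongs to the lower prefix, which is also a contradiction.

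Lemma 1(a) now shows that $x_{p1}$ is retained.

*Step 3: Bound the probability of no marked record.* Condition on $n_+$ and on the offsets and marks in both prefixes. The remaining offsets and marks keep their original independent distributions. Put $m_\pm=n_\pm-T_\pm$. The lengths $\ell,\ell'$ of the two upper sequences are multinomial counts with $m_+$ trials and probabilities $\Delta_R/2$ and $\Delta_L/2$. Shifting both indices in the multinomial sum gives

$$
\mathbb E\frac1{(\ell+1)(\ell'+1)}\le\frac{4}{(m_++1)(m_++2)\Delta_R\Delta_L}.
$$

The lower list is conditionally independent and satisfies the analogous bound. By (1), Jensen's inequality, and $(m_\pm+1)(T_\pm+1)\ge n_\pm+1$,

$$
\pi_n\le16^\eta\,\mathbb E\left[\left(\frac{(T_++1)(T_-+1)}{(n_++1)(n_-+1)\Delta_R\Delta_L}\right)^{2\eta}\right].
$$

Given the two lists, the prefixes are determined by the signs and marks. Conditional on these, the absolute offsets are independent and uniform on $(0,1)$. Hence $\Delta_R$ and $\Delta_L$ are conditionally independent. Bounding a maximum by a sum, each of $\Delta_R^{-2\eta}$ and $\Delta_L^{-2\eta}$ has conditional mean at most $1+(T_++T_-)/(1-2\eta)$. Since geometric variables have finite moments of all orders and $2\eta<1$,

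$$
\pi_n\le\frac{C}{n+1}\sum_{k=0}^{n}\bigl((k+1)(n-k+1)\bigr)^{-2\eta}\le C(n+1)^{-4\eta}.
\tag{2}
$$

Summing over $n$ proves the upper bound. $\square$

**Proof of Theorem 2, lower bound.** Let $p$ have exactly $r$ successors, where $1\le r\le(N-1)/3$, and use the numbering of Section 2.2. Consider the $3r$ observations $-2r,\ldots,-1,1,\ldots,r$. Divide them into four sequences according to the signs of $i$ and $Y_i-Y_0$, and order each sequence by $|i|$. Every exposed observation among them is a record with respect to $|Y_i-Y_0|$.

Among these $3r$ observations, consider the nearest to $Y_0$ from above and the nearest from below, whenever they exist. Let $F$ be the event that each has a negative index. By exchangeability,

$$
\Pr(F)\ge\frac{2r(2r-1)}{3r(3r-1)}\ge\frac13 .
$$

On $F$, the interval between $Y_0$ and any $Y_m$ with $m>0$ contains one of $Y_{-1},\ldots,Y_{-2r}$. Hence no observation $-i$ with $i>2r$ is exposed.

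Condition on $Y_0$ and on the index set and unordered values of each sequence. This determines whether $F$ occurs and leaves the four orderings independent and uniform. Treating label 2 as a mark, (1) shows that $p$ and all records have label 1 with probability at least $(1-\eta)P_{2r}^4\ge cr^{-4\eta}$. By Lemma 1(b), $x_{p1}$ is discarded with probability at least $cr^{-4\eta}/3$. The terms $r^{-4\eta}$ decrease and $\lfloor(N-1)/3\rfloor\ge N/6$, so summing over $r$ proves the lower bound. $\square$

### C.2 Two Probability Estimates

The first estimate is a standard net argument. It supplies the margins required by Lemma 2.

**Lemma 3 (Large Boxes Contain Two Classes).** *Consider $r$ independent labeled points in $[0,1]^k$, each with density at least $1/\Gamma$ and noise level $\eta$, and let $0<v\le1$. Except with probability at most*

$$
2(6/v)^{2k}\exp\{-\eta rv/(2^k\Gamma)\},
$$

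*every box in $[0,1]^k$ of volume at least $v$ contains two differently labeled points in its interior.*

**Proof.** Such a box has all sides at least $v$. Its interior therefore contains a box of volume at least $2^{-k}v$ with corners on the grid of mesh $1/\lceil4/v\rceil$. There are at most $(6/v)^{2k}$ grid boxes. If one of them contains $m$ points, the conditional probability that no two labels differ is at most $2(1-\eta)^m$. For a grid box of volume at least $2^{-k}v$, independence gives $\mathbb E(1-\eta)^m\le\exp\{-\eta rv/(2^k\Gamma)\}$. A union bound completes the proof. $\square$

For the second estimate, fix $d\ge2$, $0<\delta\le1/4$, and $o\in(0,1)^d$. In the rest of this appendix section, $C$ denotes constants depending only on $d$, $\Gamma$, and $\delta$.

For $z\in[0,1]^d$, let $V(z)=\prod_l|z_l-o_l|$. Let $Q(z)$ be the bounding box of $o$ and $z$, extended at both ends of each side by $\delta$ times the length of that side. Its volume is $(1+2\delta)^dV(z)$.

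Given points $Y_1,\ldots,Y_r$, some of them marked, call index $i$ *good* if it is marked, $V(Y_i)\ge r^{\delta-1}$, and $Q(Y_i)$ contains none of $Y_1,\ldots,Y_{i-1}$. Define

$$
\kappa_0=\frac{2^d}{d!},\qquad
\theta=\frac{\eta}{\Gamma^2(1+2\delta)^{d+1}},\qquad
\Lambda(o)=\frac12\sum_{l=1}^d\ln\frac1{o_l(1-o_l)},
$$

and let $L=\max\{0,(1-\delta)\ln r-\Lambda(o)\}$.

**Lemma 4 (Existence of a Good Index).** *Suppose that $Y_1,\ldots,Y_r$ are independent, have densities between $1/\Gamma$ and $\Gamma$ on $[0,1]^d$, and are marked independently of each other and of their positions with probability $\eta$. Then*

$$
\Pr(\text{no index is good})\le C\exp\bigl(-\min\{\theta\kappa_0L^d,\ 3L/4\}\bigr).
$$

**Proof.** We may assume that $L\ge1$ and $r^\delta\ge1/\delta$. Otherwise $L$ is bounded and the claim follows by increasing $C$.

*Step 1: Choose a set of candidate positions.* Let $\nu(dz)=dz/V(z)$. In each orthant around $o$, this is Lebesgue measure in the coordinates $\ln|z_l-o_l|$. Suppose that an orthant meets the cube in volume $\omega$. The part of this intersection with $V(z)\ge r^{\delta-1}$ becomes a simplex of measure

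$$
\frac{\max\{0,\ln(\omega r^{1-\delta})\}^d}{d!}.
$$

The mean of $\ln\omega$ over the $2^d$ orthants is $-\Lambda(o)$. By convexity, these measures sum to at least $\kappa_0L^d$. Fix a set $D\subseteq\{z\in[0,1]^d:V(z)\ge r^{\delta-1}\}$ with $\nu(D)=\kappa_0L^d$.

*Step 2: Track the positions that remain available.* For $1\le i\le r$, define

$$
A_i=\{z\in D:\ (i-1)V(z)<1/\delta\ \text{ and }\ Y_1,\ldots,Y_{i-1}\notin Q(z)\},
$$

$$
v_i=\operatorname{vol}(A_i),\qquad g_i(w)=\nu\{z\in A_i:\ w\in Q(z)\}.
$$

Every $z\in D$ satisfies $1/(\delta V(z))\le r$. Hence either $z\in A_i$ and $Y_i\in Q(z)$ for some $i$, or $z$ belongs to at least $1/(\delta V(z))$ of the sets $A_i$. Integrating over $z$ gives

$$
\sum_{i=1}^r\bigl(g_i(Y_i)+\delta v_i\bigr)\ge\kappa_0L^d.
\tag{3}
$$

Let $\mathbb E_i$ denote expectation conditional on the first $i-1$ points and marks. These determine $A_i$, and Fubini's theorem gives

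$$
\mathbb E_i\,g_i(Y_i)\le\Gamma(1+2\delta)^dv_i.
\tag{4}
$$

*Step 3: Bound the effect of a single point.* If $z\in A_i$ and $w\in Q(z)$, then $iV(z)\le2/\delta$ and $|w_l-o_l|\le2|z_l-o_l|$ for every $l$. For $V(w)>0$, the numbers $\ln(2|z_l-o_l|/|w_l-o_l|)$ are thus nonnegative and have sum at most

$$
\tau=\ln\frac{2^{d+1}}{\delta\,iV(w)}.
$$

These conditions confine $z$ to a simplex of measure $\tau^d/d!$ in each orthant. Whenever $g_i(w)>0$, it follows that $\tau>0$ and $g_i(w)\le\kappa_0\min\{\tau,L\}^d$.

Set $\lambda=\min\{\theta,\ 3/(4\kappa_0L^{d-1})\}$. When $g_i(w)>0$, we have $\lambda g_i(w)\le3\tau/4$. Using $e^s-1-s\le s^2e^s$ and $\tau^de^{3\tau/4}\le Ce^{7\tau/8}$ for $s,\tau\ge0$, we obtain

$$
e^{\lambda g_i(w)}-1-\lambda g_i(w)\le C\lambda^2g_i(w)\,(iV(w))^{-7/8}.
$$

This inequality also holds when $g_i(w)=0$. Integrating each coordinate separately gives $\int_{Q(z)}V(w)^{-7/8}dw\le CV(z)^{1/8}$. By Fubini's theorem,

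$$
\mathbb E_i\bigl[e^{\lambda g_i(Y_i)}-1-\lambda g_i(Y_i)\bigr]\le\phi_i,
\tag{5}
$$

where the deterministic quantity $\phi_i$ is

$$
\phi_i=C\lambda^2\int_D\mathbf 1\{iV(z)\le2/\delta\}\,i^{-7/8}V(z)^{1/8}\,\nu(dz).
$$

Since $\sum_{i\le s}i^{-7/8}\le8s^{1/8}$, $L\ge1$, and $d\ge2$,

$$
\sum_i\phi_i\le C\lambda^2\nu(D)\le CL^{2-d}\le C.
\tag{6}
$$

*Step 4: Combine the estimates.* Let $G_i$ indicate that $i$ is marked and $Y_i\in A_i$. If $G_i=1$, then $i$ is good. Also $\mathbb E_iG_i\ge\eta v_i/\Gamma$. Because $(1-G_i)e^{\lambda g_i(Y_i)}\le e^{\lambda g_i(Y_i)}-G_i$, inequalities (4) and (5) give

$$
\mathbb E_i\bigl[(1-G_i)e^{\lambda g_i(Y_i)}\bigr]
\le1+\phi_i+\Bigl(\lambda\Gamma(1+2\delta)^d-\frac{\eta}{\Gamma}\Bigr)v_i
\le e^{\phi_i-\lambda\delta v_i}.
$$

The last inequality uses $\lambda\le\theta$. Iterating over $i$ and applying (6),

$$
\mathbb E\left[\prod_{i=1}^r(1-G_i)\,e^{\lambda(g_i(Y_i)+\delta v_i)}\right]\le C.
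$$

If no index is good, (3) shows that the product is at least $e^{\lambda\kappa_0L^d}$. Markov's inequality proves the lemma. $\square$

### C.3 Three or More Features

**Proof of Theorem 3, upper bound.** Choose $0<\delta\le1/4$ so that $\sigma=1+2\delta$ satisfies $\sigma^{d+3}\le1+\varepsilon$. Then $\sigma\le3/2$ and $\sigma(1-\delta)>1$.

Condition on all values of feature 1. The vectors of remaining features are independent, with densities between $1/\Gamma$ and $\Gamma$. Fix $p$, and let $r$ be the smaller of its numbers of predecessors and successors. Each value of $r$ occurs for at most two observations. Assume that $r\ge1$, and put $o=Y_0$ and $v=\delta r^{\delta-1}$.

Let $H$ be the event that every box in $[0,1]^d$ of volume at least $v$ contains two differently labeled points among $Y_1,\ldots,Y_r$ in its interior. By Lemma 3, $\Pr(H^c)\le Cr^{2d}e^{-\eta r^\delta/C}$.

Suppose that $H$ occurs and that one of the sequences $Y_1,\ldots,Y_r$ and $Y_{-1},\ldots,Y_{-r}$ has a good observation $q$. Let $B$ be the product of $[0,1]$, in feature 1, with the bounding box of $Y_0,Y_q$. For each face in the other features, take the margin reaching to the corresponding face of $Q(Y_q)$, provided that this margin lies in the cube. Its projection onto the last $d$ features has volume $\delta V(Y_q)\ge v$, so it contains two labels. If the margin leaves the cube, no observation lies beyond that face of $Q(Y_q)$, and no cut is needed.

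Lemma 2 gives a set $\Omega\in\Omega^\star$ that contains all observations in $B$ and only observations with $Y_i\in Q(Y_q)$. Since $q$ is good, no member of $\Omega$ lies strictly between $p$ and $q$ in feature 1. Since $V(Y_q)\ge v$, the event $H$ ensures that $\Omega$ contains a successor of $p$. By Lemma 1(a), $x_{p1}$ is retained.

Given $Y_0$, the two marked sequences are independent. By Lemma 4 and $\kappa=2\kappa_0$, the conditional probability that neither has a good index is at most

$$
C\exp\bigl(-\min\{\kappa\theta L^d,\ 3L/2\}\bigr)\le Ce^{\Psi'-\sigma L},
\qquad
\Psi'=\max_{0\le t\le\ln N}(\sigma t-\kappa\theta t^d)\ge0.
$$

Moreover,

$$
\mathbb E\,e^{\sigma\Lambda(Y_0)}\le\Gamma\left(\int_0^1\bigl(s(1-s)\bigr)^{-3/4}ds\right)^d\le C.
$$

Using $L\ge(1-\delta)\ln r-\Lambda(Y_0)$, we conclude that

$$
\Pr(x_{p1}\text{ is discarded})\le Ce^{\Psi'}r^{-\sigma(1-\delta)}+Cr^{2d}e^{-\eta r^\delta/C}.
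\tag{7}
$$

With $k=(2d+2)/\delta$, the last term is at most $C\eta^{-k}r^{-2}$. Summing over $p$, including the two observations with $r=0$, and using $Z_1\le N$ gives

$$
\mathbb E Z_1\le Ce^{\Psi'}+C\min\{N,\eta^{-k}\}.
$$

It remains to compare both terms with $\Psi(N,\eta/\Gamma^2)$. Substituting $t=\sigma^{d+2}s$ and using $d\ge2$ gives

$$
\sigma t-\kappa\theta t^d\le\sigma^{d+3}\bigl(s-\kappa\eta s^d/\Gamma^2\bigr).
$$

Hence $\Psi'\le(1+\varepsilon)\Psi(N,\eta/\Gamma^2)$. Next, let $t_0=\ln\min\{N,\eta^{-k}\}$. Since $\eta\ln^d(1/\eta)$ is bounded,

$$
\Psi(N,\eta/\Gamma^2)\ge t_0-\kappa\eta t_0^d\ge t_0-C.
$$

This bounds the second term and completes the proof. $\square$

**Proof of Theorem 3, lower bound.** Let $p$ have exactly $r\ge1$ successors, let $t=\ln r$, and let $X$ count its exposed observations. The side lengths of the bounding box of two uniform points are independent, each with density $2(1-s)\le2$. For three uniform points, the density is $6s(1-s)\le6s$.

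Let $U$ be a product of $d$ independent uniform variables on $(0,1)$, so that $-\ln U$ has density $x^{d-1}e^{-x}/(d-1)!$. The observations with $1\le|i|\le r$ contribute to $\mathbb E X$ at most

$$
2^{d+1}\,\mathbb E\sum_{i=1}^r(1-U)^{i-1}
\le2^{d+1}\,\mathbb E\min\{r,1/U\}
=2^{d+1}\sum_{m=0}^d\frac{t^m}{m!}.
$$

For observations $-i$ with $i>r$, take a union bound over the $r$ successors. Their total contribution is at most

$$
6^dr\,\mathbb E\Bigl[U\sum_{i>r}(1-U)^{i-1}\Bigr]
\le6^dr\,\mathbb E e^{-rU}
\le6^d\int_{-\infty}^{\infty}(t+|s|)^{d-1}e^{-s-e^{-s}}ds
\le C(1+t)^{d-1}.
$$

Thus $\mathbb E X\le\kappa t^d+C(1+t)^{d-1}$. By Lemma 1(b), Jensen's inequality, and $-\ln(1-\eta)\le\eta+2\eta^2$,

$$
\Pr(x_{p1}\text{ is discarded})\ge(1-\eta)^{1+\mathbb E X}
\ge\exp\bigl\{-(\eta+2\eta^2)\bigl(\kappa t^d+C(1+t)^{d-1}\bigr)\bigr\}.
$$

Let $t^*$ be the maximizer given after Theorem 3. If $t\le t^*$, then $\eta(1+t)^{d-1}\le C$. Since $d\le2(d-1)$, we also have $\eta^2t^d\le C$. The discard probability is therefore at least $c\exp\{-\kappa\eta(t^*)^d\}$, where $c>0$ depends only on $d$. At least $e^{t^*}/2$ integers $r$ satisfy $1\le r\le\min\{e^{t^*},N-1\}$. Summing over them gives $\mathbb E Z_1\ge(c/2)e^{\Psi(N,\eta)}$. $\square$

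## D Proofs of Section 5 Results

**Proof of Proposition 1.** Apply Lemma 3 to all $N$ observations, with $k=N_J$ and $v=C_1(\ln N)/N$. For a sufficiently large constant $C_1$, its conclusion holds with probability tending to one. Assume that it holds, and let $h=3^{N_J}v$.

Consider the boxes $B=\prod_j[a_j,b_j]$ for which all $a_j$ and $1-b_j$ are positive multiples of $2h$ not exceeding $1/3$. There are $\lfloor1/(6h)\rfloor^{2N_J}$ such boxes. Every margin of thickness $h$ lies in the cube and has volume at least $v$. Lemma 2 therefore gives $\Omega_B\in\Omega^\star$ containing every observation in $B$ and no observation outside $\prod_j(a_j-h,b_j+h)$.

Two different boxes $B$ and $\widetilde B$ differ by at least $2h$ at some face. Suppose that $\widetilde b_j\ge b_j+2h$, the other cases being symmetric. The box with side $[b_j+h,b_j+2h]$ in feature $j$ and all other sides $[1/3,2/3]$ has volume at least $v$, so it contains an observation. That observation belongs to $\Omega_{\widetilde B}$ but not to $\Omega_B$. The subsets are thus distinct, which proves the bound. $\square$

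**Proof of Corollary 1.** For $R\ge1$, consider the discarded values that have at least $R$ predecessors and at least $R$ successors in their feature ordering. If $N_J\ge3$, their expected number is bounded by $2N_J$ times the sum of the right-hand side of (7) over $r\ge R$. If $N_J=2$, such a value has window size at least $R$, because the window covers one whole side of it. By (2), their expected number is then at most $2C\sum_{n\ge R}(n+1)^{-4\eta}$.

In both cases, the bound is the tail of a convergent series that can be chosen independently of $N$. Choose $R$ so that it is at most $\gamma$. With probability at least $1-\gamma$, all values of ranks $R+1,\ldots,N-R$ are retained in every feature.

Set $E_\gamma=N_J(2R+1)$. If $N\le2R+1$, a single leaf satisfies the claim. Otherwise, take any tree. After removing splits that send all training observations the same way, we may assume that its split values are observed values. Replace each split value of rank at most $R$ by the value of rank $R+1$, and each split value of rank greater than $N-R$ by the value of rank $N-R$.

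The resulting tree uses only retained values and has the same shape and leaf classes. An observation whose rank lies between $R+2$ and $N-R$ in every feature follows the same route as before. At most $N_J(2R+1)$ observations fail this condition, so the number of errors increases by at most $E_\gamma$. $\square$
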